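# Completing Radio Map Tensors via Posterior Sampling: The Optimal Number of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatio-spectral radio map superposes the fields of $R$ emitters over $K$ frequency bands. It is estimated from spectra recorded at a few random locations. Xu, Shrestha and Fu recently proved that posterior sampling over the emitters' factors reaches accuracy $\epsilon$ with about $R(d+K)\tau^4/\epsilon^4$ sensors, where $d$ is the metric entropy of one spatial loss field and $\tau$ is the peak signal level. This paper shows that $O((d+1)\tau^2/\epsilon^2)$ noiseless sensors suffice, for every $R$, every $K$ and every prior with nonnegative spectra. At a given relative accuracy, a mixture therefore has the sample complexity of a single emitter, even if its components cannot be separated. Noise of variance $\sigma^2$ adds $O(\sigma^2R(d+K)/(K\epsilon^2))$ sensors, and signed spectra add $O(\min\{K,R\}\tau^2/\epsilon^2)$. Lower bounds show that each term is optimal up to an absolute constant once $\epsilon\le\tau/(8R)$. The guarantee extends to inexact samplers. For independent emitters with linearly independent spectra, we also bound the error under each individual prior from both sides in terms of single-emitter errors.

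## I. Introduction

Radio map estimation (RME) infers received power across space and frequency from scattered sensors [2]. A sensor reports the whole spectrum at its location, so RME is a tensor completion problem in which entire fibers are observed or missing. The basic question is how many sensors are needed.

The answer depends on structure. A common model writes the map as a sum over emitters, each contributing a spatial loss field (SLF) multiplied by a power spectral density (PSD). Recovery guarantees are known for low-rank SLFs [3] and for SLFs produced by a neural generator [4]. Xu, Shrestha and Fu [1] placed diffusion priors on both factors and proposed a posterior sampler, `FactorDPS`. Building on Jalal et al. [5], [6], they proved that a posterior draw is close to the true map when there are enough sensors.

**Challenges.** That guarantee leaves three questions open.

First, its sensor count grows as $\epsilon^{-4}$, whereas one would hope for $\epsilon^{-2}$.

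Second, the count is proportional to the entropy of the whole tensor, which is of order $R(d+K)$. The same holds for the general theory of posterior sampling [5], [7] and for the generator-based bounds of [4]. It is unclear whether each emitter and each band must be paid for separately.

Third, no matching lower bound is known.

**Contributions.** We determine the worst-case sample complexity up to absolute constants.

▶ *Recoverability at single-emitter cost.* For nonnegative PSDs and a fixed confidence level, posterior sampling succeeds with

$$N=O\Big(\frac{\tau^2(d+1)}{\epsilon^2}+\frac{\sigma^2R(d+K)}{K\epsilon^2}\Big)$$

sensors. The entropy of the whole tensor now multiplies only the noise variance. No independence, separability, incoherence or rank condition is needed. Signed spectra and imperfect samplers are also covered (Theorems 1 and 2).

▶ *Optimality.* No estimator can improve any term of the bound in the worst case (Theorem 3). For independent emitters, we further compare the error under each given prior with that of the single-emitter problem (Theorem 4).

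**Notation:** We write $[n]=\{1,\dots,n\}$, $\circ$ for the outer product, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The covering number $\mathrm N(\mathbb A,r)$ is the least number of Euclidean balls of radius $r$ that cover $\mathbb A$. KL and TV denote relative entropy and total variation distance. Logarithms are natural.

## II. Background

### A. Problem Statement

We use the model of [1]. The region is an $I\times J$ grid whose $n=IJ$ locations are indexed by $\ell\in[n]$. A map $x\in\mathbb R^{IJK}$ consists of fibers $x(\ell)\in\mathbb R^K$. The true map is

$$x^\natural=\sum_{r=1}^R S_r\circ c_r,\qquad\text{that is,}\qquad x^\natural(\ell)=\sum_{r=1}^R S_r(\ell)\,c_r,$$

where $S_r\in\mathbb R^{I\times J}$ and $c_r\in\mathbb R^K$ are the SLF and PSD of emitter $r$. Put $C=[c_1,\dots,c_R]$. The factors are drawn from a joint prior.

The sensor locations $\Omega=(\ell_1,\dots,\ell_N)$, with $N\le n$, are drawn uniformly without replacement. Sensor $t$ reports

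$$y_t=x^\natural(\ell_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I_K),\quad\sigma\ge0 .$$

The factors, the locations and the noise vectors are independent of one another. We write $y$ for all the data, including the locations. A posterior sampler draws factors from their conditional law given $y$ and returns the resulting map $\hat x$. The goal is

$$\frac{\|\hat x-x^\natural\|}{\sqrt{IJK}}<\epsilon. \tag{1}$$

### B. Existing Guarantees and Challenges

The analysis in [1] assumes $\|S_r\|\le\gamma_{\rm s}$ and $\|c_r\|\le\gamma_{\rm c}$, and sets $\tau_{\rm x}=R\gamma_{\rm s}\gamma_{\rm c}$. Its Theorem 1 gives (1) with probability $1-\delta$ if

$$N\ge\max\Big\{\frac{512\tau_{\rm x}^4}{\epsilon^4},\ \frac{32\sigma^2(\epsilon^2+8\sigma^2+64\tau_{\rm x}^2)}{K\epsilon^4}\Big\}\Big(H+\log\frac8\delta\Big). \tag{2}$$

Here $H$ bounds the log covering number of the set of maps. Up to logarithms, it is $R(IJ+K)$ in general and $R((I+J)r_{\rm s}+K)$ for SLFs of rank $r_{\rm s}$.

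Every map in that model has $\|x\|\le\tau_{\rm x}$. Thus (1) is automatic for $\epsilon>2\tau_{\rm x}/\sqrt{IJK}$, and for smaller $\epsilon$ the right side of (2) exceeds $IJ$. However, the proof in [1] uses $\tau_{\rm x}$ only as a bound on individual entries. We compare with this more favorable reading.

Adcock and Huang [7] extended the theory of [5] to general measurement distributions. For subsampled orthogonal transforms, their count is a coherence parameter times the log covering number of the entire signal. Under entry sampling, the coherence is large as soon as two admissible maps differ on only a small region. Covering arguments also underlie recent guarantees for one-bit measurements [8]. Liu et al. [9] derive approximate error formulas for diffusion-based estimation of single-band maps.

Another route separates the emitters first and then completes each SLF. This is possible without noise if every emitter has a private band [4, Thm. 1]. Algebraic fiber completion likewise exploits rank conditions on the factors [10]. Such conditions can fail, for example when $K<R$.

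## III. Proposed Approach

### A. Signal Class

Scale can be moved between $S_r$ and $c_r$, so we normalize the SLFs.

**Assumption 1.** There are a set $\mathbb S\subseteq[-1,1]^{I\times J}$ and a number $\tau>0$ such that, almost surely, $S_r\in\mathbb S$ for all $r$ and

$$\|Cs\|\le B:=\sqrt K\,\tau\qquad\text{for all } s\in[-1,1]^R. \tag{3}$$

For nonnegative PSDs, (3) says that the aggregate spectrum $\sum_rc_r$ has root-mean-square level at most $\tau$. The assumption of [1] implies Assumption 1 with $\tau=\tau_{\rm x}/\sqrt K$, after dividing $S_r$ and multiplying $c_r$ by $\gamma_{\rm s}$. If $\gamma_{\rm s}$ and $\gamma_{\rm c}$ only bound the entries of the factors, it holds with $\tau=\tau_{\rm x}$.

Physical PSDs are nonnegative, but [1] allows any signs. We treat both cases by setting

$$m=\begin{cases}1&\text{if the PSDs are restricted to be nonnegative},\\ \min\{K,R\}&\text{otherwise.}\end{cases}$$

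Let $\mathbb K$ be the compact set of matrices $C$ that satisfy (3), restricted to nonnegative matrices in the first case.

Fix a resolution $\rho>0$ and let $d=\log\mathrm N(\mathbb S,\sqrt n\rho)$. Let $\mathbb D$ be the set of centers of a minimal cover. Clipping their entries, we may assume $\mathbb D\subseteq[-1,1]^{I\times J}$ and $|\mathbb D|\le e^d$. Define

$$\mathbb M=\Big\{\sum_{r=1}^RD_r\circ c_r:\ D_r\in\mathbb D,\ C\in\mathbb K\Big\}.$$

Every fiber of a map in $\mathbb M$ has norm at most $B$.

### B. A Reference Estimator

A posterior draw is accurate whenever some estimator is accurate [6, Thm. 3.4]. It therefore suffices to construct one good estimator, which is used only in the analysis.

Our estimator treats denoising and spatial prediction separately. It denoises by least squares over $\mathbb M$, where the large entropy of $\mathbb M$ is multiplied only by $\sigma^2$. It predicts over a convex set that contains $\mathbb M$. The next lemma shows that this set has the complexity of a single emitter. The reason is that a sum of $R$ emitters is the expectation of one randomly chosen, rescaled emitter.

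**Lemma 1.** *There are a convex set $\mathbb Q$, an affine map $q\mapsto x_q\in\mathbb R^{IJK}$, and a function $\Psi:\mathbb Q\to[0,\infty)$ such that, for all $q,q'\in\mathbb Q$ and $\ell\in[n]$:*

1. $\|x_q(\ell)\|\le2B$;
2. $\Psi(q)+\Psi(q')-2\Psi\big(\frac{q+q'}2\big)\ge\|x_q(\ell)-x_{q'}(\ell)\|^2$;
3. *every $z\in\mathbb M$ equals $x_q$ for some $q$ with $\Psi(q)\le16B^2(d+m)$.*

*Proof:* See Appendix A-B. ∎

**Algorithm 1 (reference estimator).** Let $T=\{\lfloor N/2\rfloor+1,\dots,N\}$. For each $t\in T$, in increasing order:

1. *Predict.* Set $g_t=x_q$, where $q$ minimizes
$$F_t(q)=\Psi(q)+\sum_{j\in T,\ j<t}\|x_q(\ell_j)-v_j\|^2 .$$
2. *Denoise.* Let $\tilde x_t$ be the lexicographically first minimizer of $\sum_{j=1}^t\|y_j-z(\ell_j)\|^2$ over $z\in\mathbb M$. Set $v_t=\tilde x_t(\ell_t)$.

Output $\check x(\ell)=\tilde x_N(\ell)$ for $\ell\in\Omega$, and $\check x(\ell)=\frac1{|T|}\sum_{t\in T}g_t(\ell)$ for $\ell\notin\Omega$.

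If the infimum in Step 1 is not attained, $g_t$ is the limit of $x_q$ along a minimizing sequence. Lemma 2 in Appendix A shows that this limit exists and is unique. The label $v_t$ uses only the first $t$ sensors and is never revised, so $g_t$ is fixed before $\ell_t$ is drawn.

## IV. Recoverability of Posterior Sampling

### A. Perfect Sampler Case

**Theorem 1.** *Let the prior satisfy Assumption 1, and let $\hat x$ be a posterior draw. For $\epsilon>0$ and $\delta\in(0,1)$, put*

$$d=\log\mathrm N\Big(\mathbb S,\frac{\sqrt{IJ}\,\epsilon}{200\,\tau}\Big),\qquad u=\log\frac{10}\delta .$$

*If*

$$N\ge\frac{150^2}{\epsilon^2}\Big[\tau^2(d+m+u)+\frac{\sigma^2}K\big(R(d+K)+u\big)\Big], \tag{4}$$

*then (1) holds with probability at least $1-\delta$.*

*Proof:* See Appendix A. ∎

Table I compares (4) with (2). Note that $\tau$ is an aggregate level, so it grows if emitters of fixed power are added. Our first term is free of $R$ and $K$ at a fixed relative accuracy $\epsilon/\tau$.

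**Table I.** Sufficient number of sensors, omitting constants, logarithms and $\delta$.

| Result | Sampling term | Noise term |
|---|---|---|
| [1], entrywise reading | $R(d+K)\,\tau^4/\epsilon^4$ | $R(d+K)\,\sigma^2(\sigma^2+\tau^2)/(K\epsilon^4)$ |
| Theorem 1, nonnegative PSDs | $d\,\tau^2/\epsilon^2$ | $R(d+K)\,\sigma^2/(K\epsilon^2)$ |
| Theorem 1, signed PSDs | $(d+\min\{K,R\})\,\tau^2/\epsilon^2$ | $R(d+K)\,\sigma^2/(K\epsilon^2)$ |

The following corollary improves [1, Cor. 1] in the same way.

**Corollary 1.** *If every matrix in $\mathbb S$ has rank at most $r_{\rm s}$ and $\epsilon\le\tau$, then Theorem 1 holds with*

$$d=\big((I+J+1)r_{\rm s}+1\big)\log\frac{3600\,\tau}\epsilon .$$

*Proof:* Let $\rho=\epsilon/(200\tau)$. The unit-norm matrices of rank at most $r_{\rm s}$ have a $\rho/2$-net of size at most $(18/\rho)^{(I+J+1)r_{\rm s}}$ [11, Lem. 3.1]. The interval $[0,1]$ has a $\rho/2$-net of size at most $18/\rho$. Products of points from the two nets form a $\rho$-net of $\mathbb S/\sqrt n$. ∎

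### B. Imperfect Sampler Case

Let $P(\cdot\mid y)$ be the posterior law of the factors, and let $P'(\cdot\mid y)$ be the law that a sampler actually produces.

**Theorem 2.** *Suppose that, for some $\Delta\ge0$ and all measurable sets $\mathbb A$,*

$$P'(\mathbb A\mid y)\le e^\Delta P(\mathbb A\mid y)+\varepsilon(y),\qquad \mathbb E[\varepsilon(y)]\le\varepsilon_{\rm TV}. \tag{5}$$

*Under Assumption 1, if (4) holds with $u=\Delta+\log(10/\delta)$, then a draw from $P'(\cdot\mid y)$ satisfies (1) with probability at least $1-\delta-\varepsilon_{\rm TV}$.*

*Proof:* See Appendix A. ∎

For $\Delta=0$, (5) is the TV condition of [1, Thm. 2], now required only on average over $y$. The restriction in [1] on the support of the sampler is not needed. For $\Delta>0$, the theorem also covers a sampler that returns the posterior conditioned on a region of mass $e^{-\Delta}$. Its TV distance from the posterior is $1-e^{-\Delta}$.

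### C. Optimality of the Sample Complexity

**Theorem 3.** *Let $d\ge\max\{2,2\log R\}$, $Rd\le IJ$ and $N\le IJ/4$, and let $m$ be $1$ or $\min\{K,R\}$. Suppose that one of the following holds:*

$$\text{(a)}\quad\epsilon\le\frac\tau8\ \text{ and }\ N\le\frac{\tau^2(d+m)}{1024\,\epsilon^2};\qquad\quad\text{(b)}\quad\epsilon\le\frac\tau{8R}\ \text{ and }\ N\le\frac{\sigma^2R(d+K)}{1024\,K\epsilon^2}.$$

*Then there is a prior satisfying Assumption 1 with $\log|\mathbb S|\le d$ under which every estimator violates (1) with probability at least $2/7$. In case (b), and in case (a) with $m=1$, its factors are nonnegative and mutually independent.*

*Proof:* See Appendix B. ∎

At a fixed confidence level, (4) is therefore optimal up to an absolute constant in this range. In particular, the term $\min\{K,R\}$ is a real cost of signed spectra.

Theorem 3 also explains why covering the whole tensor cannot give Theorem 1. Case (a) with $R=1$ shows that some classes with entropy $H$ and level $\tau$ need order $H\tau^2/\epsilon^2$ sensors. A guarantee that depends only on $H$ and $\tau$ must pay this amount, and here $H$ can be of order $R(d+K)$.

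### D. Sharpening the Bound for Independent Emitters

The preceding results allow dependent factors. `FactorDPS` is designed for independent emitters that share one SLF prior $p_S$. In that setting we can also give a guarantee adapted to the particular prior.

Let $\mathcal E(N,\nu)$ be the least possible value of $\mathbb E\|\hat S-S\|^2/n$ when one SLF $S\sim p_S$ is observed directly at $N$ random locations, in white Gaussian noise of variance $\nu^2$. Let $s_{\min}$ and $s_{\max}$ be the extreme singular values of $C$, and put $\bar\tau^2=\|C\|^2/K$.

**Theorem 4.** *Under Assumption 1, let $S_1,\dots,S_R$ be i.i.d. from $p_S$ and independent of $C$. Suppose that $C$ has rank $R$ almost surely and that $\sigma>0$. For $1\le N_0\le N<n$, a posterior draw satisfies*

$$
\begin{aligned}
2\,\mathbb E\Big[\bar\tau^2\,\mathcal E\Big(N,\frac\sigma{s_{\max}}\Big)\Big]\ \le\ \frac{\mathbb E\|\hat x-x^\natural\|^2}{IJK}\ \le\ &\frac{2n}{n-N}\,\mathbb E\Big[\bar\tau^2\,\mathcal E\Big(N-N_0,\frac\sigma{s_{\min}}\Big)\Big]\\
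&+\frac{2R(K\tau^2+\sigma^2)}{N_0}\log\Big(1+\frac{N\tau^2}{R\sigma^2}\Big).
\end{aligned}
$$

*Proof:* See Appendix C. ∎

The last term is the cost of not knowing the spectra, and it does not depend on $p_S$. The other terms involve the summed emitter power $\bar\tau^2$. This never exceeds $\tau^2$, and it can be close to $\tau^2/R$ when the spectra overlap heavily.

**Remark 1.** Several ingredients come from earlier work.

- The passage from an estimator to a posterior draw is due to Jalal et al. [6]. They also show, for Gaussian measurements, that an exponentially small overlap between priors has only an additive cost. Theorem 2 is in that spirit.
- Fast noiseless rates for scalar prediction over a convex hull are classical [12]–[14], and the nonnegative case of Lemma 1 uses the norm regularizer of [13]. Applied band by band to noisy data, those bounds still give $\epsilon^{-4}$ and gain nothing from the bands sharing their SLFs.
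- The signed case of Lemma 1 combines the little Grothendieck theorem [15] with Gaussian perturbation as used in PAC-Bayesian analysis [16].
- The pairing of a forward and a reverse martingale is taken from Aden-Ali et al. [17].
- Theorem 3 uses Assouad's method [18] and rarely sampled cells as in [19]. Theorem 4 uses the information bound on excess risk of [20], with a decomposition similar to that of [21].

The new steps are the convex representation of signed mixtures and the sequential denoising that confines the entropy $R(d+K)$ to the noise term.

**Remark 2.** The results have limitations. As in [1], they concern samplers that are close to the posterior. We do not prove that the `FactorDPS` iterations satisfy (5), and diffusion posterior sampling is intractable in general under cryptographic assumptions [22]. Algorithm 1 is not efficient. The constants are not optimized and are too large to guide a deployment. Finally, Theorem 3 is a worst-case statement over sets $\mathbb S$ of given entropy, and its noise part covers only $\epsilon\le\tau/(8R)$.

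## V. Conclusion

We determined, up to absolute constants, the worst-case number of random sensors that posterior sampling needs to complete a factorized radio map to high accuracy. With nonnegative spectra, spatial prediction costs the entropy of one SLF, however many emitters and bands are present. The entropy of the whole tensor matters only for removing noise. It remains open whether an efficient sampler with learned scores attains these rates, and what the rates are for structured sensor placements.

## Appendix A: Proof of Theorems 1–2

Write $\|x\|_n^2=\frac1n\sum_\ell\|x(\ell)\|^2$. We use two standard facts.

**Fact 1** (little Grothendieck theorem [15, Sec. 5]). *If $C$ satisfies (3), there is a probability vector $\lambda\in\mathbb R^R$ such that $\|Cs\|^2\le\frac\pi2B^2\sum_r\lambda_rs_r^2$ for all $s\in\mathbb R^R$.*

We will bound $\pi/2$ by $2$.

**Fact 2.** *Let $Z_j\in[0,M]$ be a finite sequence adapted to a filtration. Let $\mu_j$ be the conditional mean of $Z_j$ given the preceding $\sigma$-field. Each of the inequalities*

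$$\sum_jZ_j\le2\sum_j\mu_j+Mu,\qquad\sum_j\mu_j\le2\sum_jZ_j+2Mu$$

*holds with probability at least $1-e^{-u}$.*

*Proof:* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp(\sum_j(Z_j-2\mu_j)/M)$ and $\exp(\sum_j(\mu_j/2-Z_j)/M)$ have mean at most one. Apply Markov's inequality. ∎

### A. Main Proof

Fix factors with $S_r\in\mathbb S$ and $C\in\mathbb K$, and let $\Lambda=R(d+K)+u$. Steps 1–4 show that, with probability at least $1-5e^{-u}$,

$$\|\check x-x^\natural\|_n\le42\Big(B\rho+\sqrt{\frac{B^2(d+m+u)+\sigma^2\Lambda}N}\Big). \tag{6}$$

*Step 1: Approximation.* Choose $D_r\in\mathbb D$ with $\|S_r-D_r\|\le\sqrt n\rho$. Put $\bar x=\sum_rD_r\circ c_r\in\mathbb M$ and $\eta=\|x^\natural-\bar x\|_n$. Applying Fact 1 at each location gives

$$\eta^2\le2B^2\sum_r\lambda_r\frac{\|S_r-D_r\|^2}n\le2B^2\rho^2 .$$

Let $A^2=\sum_{j=1}^N\|x^\natural(\ell_j)-\bar x(\ell_j)\|^2$. Its summands lie in $[0,4B^2]$ and have mean $\eta^2$. The mean of a convex function of a sample sum is no larger without replacement than with replacement [23, Thm. 4]. Thus $\mathbb E\,e^{A^2/(4B^2)}\le e^{2N\eta^2/(4B^2)}$, and with probability at least $1-e^{-u}$,

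$$A^2\le2N\eta^2+4B^2u. \tag{7}$$

*Step 2: Error at the sensors.* Let $h_t^2=\sum_{j=1}^t\|\tilde x_t(\ell_j)-\bar x(\ell_j)\|^2$. As $z$ ranges over $\mathbb M$, the vector $(z(\ell_j)-\bar x(\ell_j))_{j\le t}$ stays in a union of at most $e^{Rd}$ subspaces, one for each element of $\mathbb D^R$. Each has dimension at most $RK+1$, and none depends on the noise. Let $W_t$ be the largest norm of the projection of $(w_j)_{j\le t}$ onto one of them.

Since $\tilde x_t$ fits the first $t$ readings at least as well as $\bar x$ does,

$$h_t^2\le2\sum_{j=1}^t\big\langle x^\natural(\ell_j)-\bar x(\ell_j)+w_j,\ \tilde x_t(\ell_j)-\bar x(\ell_j)\big\rangle\le2(A+W_t)h_t .$$

Hence $h_t^2\le8A^2+8W_t^2$.

If $\sigma=0$, then $W_t=0$. Otherwise, the identity $\mathbb E\,e^{\chi_k^2/4}=2^{k/2}$ gives

$$\mathbb E\,e^{W_t^2/(4\sigma^2)}\le e^{Rd}\,2^{(RK+1)/2}\le e^{R(d+K)} .$$

By Jensen's inequality, the same bound holds with $W_t^2$ replaced by its average over $t\in T$. So this average and $W_N^2$ are each at most $4\sigma^2\Lambda$ with probability at least $1-e^{-u}$. Together with (7), we obtain, with probability at least $1-3e^{-u}$,

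$$\max\Big\{h_N^2,\ \frac1{|T|}\sum_{t\in T}h_t^2\Big\}\le E_0:=16N\eta^2+32B^2u+32\sigma^2\Lambda. \tag{8}$$

*Step 3: Error of the labels.* Let $Z_t=\|v_t-\bar x(\ell_t)\|^2\in[0,4B^2]$. Let $\mathcal G_t$ be generated by the unordered set of the first $t$ pairs $(\ell_j,y_j)$ and the ordered list of the remaining pairs. Then $\mathcal G_N\subseteq\mathcal G_{N-1}\subseteq\cdots$. The fit $\tilde x_t$ is $\mathcal G_t$-measurable, and $Z_t$ is $\mathcal G_{t-1}$-measurable.

The pairs are exchangeable. Given $\mathcal G_t$, the $t$th pair is therefore uniform among the first $t$, and $\mathbb E[Z_t\mid\mathcal G_t]=h_t^2/t$. Also $t\ge|T|$ for $t\in T$. Apply Fact 2 in the order $t=N,N-1,\dots$, and then use (8). Outside a further event of probability $e^{-u}$,

$$\sum_{t\in T}Z_t\le2E_0+4B^2u. \tag{9}$$

*Step 4: Error away from the sensors.* Let $L_t=\|g_t(\ell_t)-\bar x(\ell_t)\|^2\in[0,9B^2]$. Lemma 2 below, with $z=\bar x$, and (9) give

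$$\sum_{t\in T}L_t\le64B^2(d+m)+12E_0+24B^2u .$$

Given the first $t-1$ pairs, $g_t$ is fixed and $\ell_t$ is uniform on the locations not yet visited. These include every location outside $\Omega$. The conditional mean $\mu_t$ of $L_t$ thus satisfies

$$\mu_t\ge\frac1n\sum_{\ell\notin\Omega}\|g_t(\ell)-\bar x(\ell)\|^2 .$$

Apply Fact 2 in increasing order of $t$. Outside a fifth event of probability $e^{-u}$,

$$\sum_{t\in T}\mu_t\le128B^2(d+m)+24E_0+66B^2u .$$

Convexity, together with $n\ge N$ and $|T|\ge N/2$, now gives

$$\|\check x-\bar x\|_n^2\le\frac{h_N^2}n+\frac1{|T|}\sum_{t\in T}\mu_t\le784\eta^2+\frac{256B^2(d+m)+1700B^2u+1568\sigma^2\Lambda}N .$$

Take square roots and add $\eta$. Since $29\sqrt2<42$ and $\sqrt{1700}<42$, this proves (6).

*Step 5: Transfer to the sampler.* Take $\rho=\epsilon/(200\tau)$ and define

$$\mathbb B(y)=\big\{x:\ \|x-\check x\|\le0.49\,\epsilon\sqrt{IJK}\big\}.$$

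Divide (6) by $\sqrt K$ and use (4), noting that $42/200+42/150=0.49$. Averaging over the prior gives $\Pr(x^\natural\notin\mathbb B(y))\le5e^{-u}$.

This probability is also the expected posterior mass of the maps outside $\mathbb B(y)$. Hence (5) gives

$$\Pr(\hat x\notin\mathbb B(y))\le5e^{\Delta-u}+\varepsilon_{\rm TV}.$$

If both $x^\natural$ and $\hat x$ lie in $\mathbb B(y)$, then (1) holds. The failure probability is therefore at most $10e^{\Delta-u}+\varepsilon_{\rm TV}=\delta+\varepsilon_{\rm TV}$. This proves Theorem 2. Theorem 1 is the case $\Delta=\varepsilon_{\rm TV}=0$. ∎

### B. Convex Representation: Proof of Lemma 1

*1) Nonnegative PSDs.* Let $\mathbb Q$ consist of the tuples $q=(a_1,\dots,a_K)$ with $a_k\in\mathbb R^{\mathbb D}$ and $\sum_k\|a_k\|_1^2\le B^2$. Let the $k$th entry of $x_q(\ell)$ be $\sum_{D\in\mathbb D}a_k(D)D(\ell)$. Property 1 is immediate.

Put $\alpha=1+1/(d+1)$, whose conjugate exponent is $d+2$, and define

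$$\Psi(q)=2e^2(d+1)\sum_k\|a_k\|_\alpha^2 .$$

For $1<\alpha\le2$, the uniform convexity inequality of [24] states that

$$\|a\|_\alpha^2+\|a'\|_\alpha^2-2\Big\|\frac{a+a'}2\Big\|_\alpha^2\ge\frac{\alpha-1}2\|a-a'\|_\alpha^2 .$$

By Hölder's inequality, $\|a\|_1\le|\mathbb D|^{1/(d+2)}\|a\|_\alpha\le e\|a\|_\alpha$. The left side of Property 2 is thus at least $\sum_k\|a_k-a_k'\|_1^2$, which is at least $\|x_q(\ell)-x_{q'}(\ell)\|^2$.

For $z=\sum_rD_r\circ c_r$, take $a_k(D)=\sum_{r:D_r=D}c_r(k)$. Then $x_q=z$, and nonnegativity gives $\sum_k\|a_k\|_1^2=\|\sum_rc_r\|^2\le B^2$. Since $\|a_k\|_\alpha\le\|a_k\|_1$ and $2e^2<16$, Property 3 follows.

*2) Signed PSDs.* Let $q_0$ be the law of a pair $(D,c)$ in which $D$ is uniform on $\mathbb D$ and $c\sim\mathcal N(0,2B^2I_K)$ is independent of $D$. Let $\mathbb Q$ consist of the probability laws $q$ on $\mathbb D\times\mathbb R^K$ with

$$\mathrm{KL}(q\|q_0)<\infty,\qquad\mathbb E_q[cc^\top]\preceq4B^2I_K .$$

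This set is convex. Define

$$x_q(\ell)=\mathbb E_q[D(\ell)\,c],\qquad\Psi(q)=16B^2\,\mathrm{KL}(q\|q_0).$$

For a unit vector $b$ we have $\langle b,x_q(\ell)\rangle^2\le\mathbb E_q\langle b,c\rangle^2\le4B^2$, which is Property 1.

For Property 2, let $\bar q=(q+q')/2$. Write $q=(1+\phi)\bar q$ and $q'=(1-\phi)\bar q$, where $|\phi|\le1$. Then

$$
\begin{aligned}
\mathrm{KL}(q\|q_0)+\mathrm{KL}(q'\|q_0)-2\,\mathrm{KL}(\bar q\|q_0)
&=\mathbb E_{\bar q}\big[(1+\phi)\log(1+\phi)+(1-\phi)\log(1-\phi)\big]\\
&\ge\mathbb E_{\bar q}[\phi^2].
\end{aligned}
$$

For every unit vector $b$, the Cauchy–Schwarz inequality gives

$$\langle b,x_q(\ell)-x_{q'}(\ell)\rangle^2=4\big(\mathbb E_{\bar q}[\phi\,D(\ell)\langle b,c\rangle]\big)^2\le16B^2\,\mathbb E_{\bar q}[\phi^2].$$

These two bounds prove Property 2.

For Property 3, let $z=\sum_rD_r\circ c_r$ and take $\lambda$ from Fact 1. If $\lambda_r=0$, then $c_r=0$, and we drop that index. Fact 1 says that $C\,\mathrm{diag}(\lambda)^{-1/2}$ has operator norm at most $\sqrt2B$. Therefore

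$$\Sigma:=\sum_r\frac{c_rc_r^\top}{\lambda_r}\preceq2B^2I_K,\qquad\operatorname{tr}\Sigma\le2B^2\min\{K,R\},$$

where the trace bound uses $\operatorname{rank}\Sigma\le\min\{K,R\}$.

Let $q$ be the following law: choose $r$ with probability $\lambda_r$, set $D=D_r$, and draw $c\sim\mathcal N(c_r/\lambda_r,2B^2I_K)$. Then $x_q=z$ and $\mathbb E_q[cc^\top]=\Sigma+2B^2I_K\preceq4B^2I_K$. By convexity of relative entropy,

$$\mathrm{KL}(q\|q_0)\le\sum_r\lambda_r\Big(d+\frac{\|c_r\|^2}{4B^2\lambda_r^2}\Big)=d+\frac{\operatorname{tr}\Sigma}{4B^2}\le d+\frac m2 .$$

This proves Property 3. ∎

### C. Prediction from Inexact Labels

**Lemma 2.** *For any sequence $(\ell_t,v_t)_{t\in T}$, the maps $g_t$ in Algorithm 1 are well defined, depend continuously on the earlier labels, and satisfy $\|g_t(\ell)\|\le2B$. For every $z\in\mathbb M$,*

$$\sum_{t\in T}\|g_t(\ell_t)-z(\ell_t)\|^2\le64B^2(d+m)+6\sum_{t\in T}\|v_t-z(\ell_t)\|^2 .$$

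*Proof:* Define $F_{N+1}$ by the same formula as $F_t$, and let $F_t^*=\inf_{\mathbb Q}F_t\ge0$. The squared losses are convex in $q$, so Property 2 of Lemma 1 gives

$$\|x_q(\ell)-x_{q'}(\ell)\|^2\le F_t(q)+F_t(q')-2F_t^*\qquad\text{for all }\ell .$$

Thus $x_q$ converges along every minimizing sequence, always to the same limit $g_t$. Property 1 gives $\|g_t(\ell)\|\le2B$. Letting $q'$ run through a minimizing sequence, we find

$$F_t(q)\ge F_t^*+\|x_q(\ell)-g_t(\ell)\|^2\qquad\text{for all }q\text{ and }\ell. \tag{10}$$

By (10), changing $F_t$ by at most $\kappa$, uniformly in $q$, moves each fiber of $g_t$ by at most $\sqrt{2\kappa}$. Since the $x_q$ are bounded, this proves continuity in the labels.

Taking $\ell=\ell_t$ in (10) gives

$$F_{t+1}(q)\ge F_t^*+\|x_q(\ell_t)-g_t(\ell_t)\|^2+\|x_q(\ell_t)-v_t\|^2\ge F_t^*+\tfrac12\|g_t(\ell_t)-v_t\|^2 .$$

Take the infimum over $q$, sum over $t$, and use Property 3:

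$$\tfrac12\sum_{t\in T}\|g_t(\ell_t)-v_t\|^2\le F_{N+1}^*\le16B^2(d+m)+\sum_{t\in T}\|z(\ell_t)-v_t\|^2 .$$

The claim follows from $\|g-z\|^2\le2\|g-v\|^2+2\|v-z\|^2$. ∎

## Appendix B: Proof of Theorem 3

### A. Reduction to Independent Bits

Each prior below has the form $x^\natural=\sum_{j=1}^M\omega_j\psi_j$. The $\omega_j\in\{0,1\}$ are independent fair bits. The tensors $\psi_j$ have disjoint supports and a common size $\|\psi_j\|^2=nKa^2$. We arrange that

$$Ma^2\ge32\epsilon^2 \tag{11}$$

and that one of the following holds:

- (i) each $\psi_j$ is nonzero at no more than $n/(4N)$ locations;
- (ii) $NKa^2\le\sigma^2/4$.

In either case, flipping one bit changes the law of $y$ by at most $1/4$ in TV. Under (i), the sensors meet the affected locations with probability at most $1/4$. Under (ii), the relative entropy between the two laws is $NKa^2/(2\sigma^2)\le1/8$, and Pinsker's inequality applies.

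Given any estimator $\hat x$, choose $\hat\omega_j\in\{0,1\}$ so that $\hat\omega_j\psi_j$ is closest to $\hat x$ on the support of $\psi_j$. Each $\hat\omega_j$ is wrong with probability at least $(1-1/4)/2=3/8$. The number of wrong bits is at most $M$, so it is at least $M/8$ with probability at least

$$\frac{3/8-1/8}{1-1/8}=\frac27 .$$

Each wrong bit contributes at least $a^2/4$ to $\|\hat x-x^\natural\|^2/(nK)$. By (11), $M/8$ wrong bits violate (1).

### B. The Four Priors

A *cell* is a set of locations, and the cells in each construction are disjoint. Unused emitters have $c_r=0$ and a fixed SLF from $\mathbb S$.

*Case (a).* We choose $M$ with $\max\{d,m\}/2\le M\le n$. Take $M$ cells of $n_0=\lfloor n/\max\{4N,M\}\rfloor$ locations each. The tensor $\psi_j$ will be supported on cell $j$, with fibers of norm $B$ there. Then (i) holds and $a^2=\tau^2n_0/n$. Condition (11) follows from the hypotheses, because

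$$Ma^2\ge\tau^2\min\Big\{\frac M{8N},\frac12\Big\}\ge32\epsilon^2 .$$

If $d\ge m$, let $M=\lfloor d\rfloor$. Use one emitter, with every entry of $c_1$ equal to $\tau$. Let $S_1$ equal $\omega_j$ on cell $j$ and zero elsewhere. There are $2^M\le e^d$ possible SLFs. This construction applies whenever $m=1$.

If $d<m$, then $m=\min\{K,R\}$. Let $M$ be the largest power of two not exceeding $m$, and let $U$ be an $M\times M$ Hadamard matrix. For $r\le M$, let $S_r$ equal $U_{jr}$ on cell $j$ and zero elsewhere. Set

$$c_r(k)=\frac{B\,\omega_kU_{kr}}M\quad(k,r\le M),$$

with all other entries zero. Condition (3) holds because $\|Us\|\le M$ on $[-1,1]^M$. The rows of $U$ are orthogonal, so the fiber on cell $j$ is $B\omega_j$ times the $j$th coordinate vector. There are $M\le R\le e^d$ SLFs.

*Case (b).* We choose $M\ge R\max\{d,K\}/4$ and set $a^2=32\epsilon^2/M$. Then (11) holds, and the bound on $N$ gives (ii). Each $\psi_j$ will equal a constant $\theta>0$ on a fraction at least $1/(2M)$ of the tensor entries, and vanish elsewhere. Consequently,

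$$\theta^2\le2Ma^2=64\epsilon^2\le\frac{\tau^2}{R^2}.$$

All entries of $C$ will lie in $[0,\theta]$, so (3) holds.

If $d\ge K$, let $M=R\lfloor d/2\rfloor$ and take $M$ cells of $\lfloor n/M\rfloor$ locations. Give each emitter $\lfloor d/2\rfloor$ cells. Its SLF equals $\omega_j$ on each of its cells $j$ and zero elsewhere, and every entry of its PSD is $\theta$. There are at most $R\,2^{d/2}\le e^d$ possible SLFs.

If $d<K$, let $M=RK$ and take $R$ cells of $\lfloor n/R\rfloor$ locations. Let $S_r$ be the indicator of cell $r$, and let $c_r(k)=\theta\omega_{rk}$. There are $R\le e^d$ SLFs.

In all but the Hadamard construction, the factors are nonnegative and mutually independent. ∎

## Appendix C: Proof of Theorem 4

Let $V=\mathbb E\|x^\natural-\mathbb E[x^\natural\mid y]\|_n^2$. Given $y$, the maps $\hat x$ and $x^\natural$ are i.i.d. Hence $\mathbb E\|\hat x-x^\natural\|^2/(nK)=2V/K$.

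*Step 1: Known spectra.* Let $V_t(C)$ be the minimum mean squared error in $\|\cdot\|_n$ from $t$ sensors, conditional on $C$ and with $C$ revealed. The locations and the vectors $(C^\top C)^{-1}C^\top y_j$ are then sufficient statistics. These vectors are the SLF values plus Gaussian noise of covariance $\sigma^2(C^\top C)^{-1}$.

If that covariance were $\nu^2I_R$, the SLFs would remain independent given the data. Their estimation errors would be uncorrelated, and the total error would be $\|C\|^2\mathcal E(t,\nu)$. The actual covariance lies between $\sigma^2s_{\max}^{-2}I_R$ and $\sigma^2s_{\min}^{-2}I_R$. Adding independent noise cannot lower the minimum error, so

$$\|C\|^2\,\mathcal E(t,\sigma/s_{\max})\le V_t(C)\le\|C\|^2\,\mathcal E(t,\sigma/s_{\min}). \tag{12}$$

Since $V\ge\mathbb E\,V_N(C)$, the lower bound follows.

*Step 2: Decomposition.* For $t\le N$, let $\mathcal H_t$ be generated by $\ell_1,\dots,\ell_t$ and $y_1,\dots,y_{t-1}$. To estimate the fiber at $\ell$, one may use only the first $t-1$ sensors not located at $\ell$. Their locations are a uniform sample from $[n]\setminus\{\ell\}$. Therefore

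$$
\begin{aligned}
V&\le\mathbb E\big\|x^\natural(\ell_t)-\mathbb E[x^\natural(\ell_t)\mid\mathcal H_t]\big\|^2\\
&=\mathbb E\big\|x^\natural(\ell_t)-\mathbb E[x^\natural(\ell_t)\mid\mathcal H_t,C]\big\|^2+\mathbb E\big\|\mathbb E[y_t\mid\mathcal H_t,C]-\mathbb E[y_t\mid\mathcal H_t]\big\|^2 .
\end{aligned}\tag{13}
$$

The location $\ell_t$ is uniform on $n-t+1$ points, so the first term is at most $\frac n{n-N}\mathbb E\,V_{t-1}(C)$.

*Step 3: Cost of unknown spectra.* Given $\mathcal H_t$, each unit projection of $y_t$ is a variable in $[-B,B]$ plus independent $\mathcal N(0,\sigma^2)$ noise. It is thus sub-Gaussian with variance proxy $B^2+\sigma^2$. For such a law $P$, the Donsker–Varadhan inequality gives

$$\|\mathbb E_Q\,y_t-\mathbb E_P\,y_t\|^2\le2(B^2+\sigma^2)\,\mathrm{KL}(Q\|P)$$

for every law $Q$. The second term in (13) is therefore at most $2(B^2+\sigma^2)\,\mathsf I(C;y_t\mid\mathcal H_t)$, where $\mathsf I$ denotes mutual information.

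The chain rule and the independence of $C$ from the SLFs give

$$\sum_{t=1}^N\mathsf I(C;y_t\mid\mathcal H_t)=\mathsf I(C;y\mid\Omega)\le\mathsf I(C;y\mid\Omega,S_1,\dots,S_R)\le\frac{KR}2\log\Big(1+\frac{NB^2}{KR\sigma^2}\Big).$$

The last step is the Gaussian capacity bound. Given $\Omega$ and the SLFs, the noiseless data lie in a known subspace of dimension at most $KR$ and have energy at most $NB^2$.

Finally, average (13) over $t=N-N_0+1,\dots,N$. Apply (12), use the fact that $\mathcal E$ is nonincreasing in the number of sensors, and multiply by $2/K$. This gives the upper bound. ∎
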